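# The Abadie constraint qualification and the number of limiting subgradients in Lipschitzian mathematical programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Kuhn–Tucker conditions are studied for the minimization of a differentiable function plus a locally Lipschitzian function under differentiable inequalities on a convex subset of $\mathbb R^n$. The Abadie constraint qualification is assumed, together with closedness of the cone generated by the active gradients and the normals to the convex set. It is shown that, at a local solution, the multiplier rule holds either with one limiting subgradient, or with $r$ limiting subgradients and $s$ constraint terms, where $r+s\le k$. Here $k$ is the dimension of the linearized cone, and terms orthogonal to that cone are not counted. Carathéodory's theorem gives only $k+1$. Every pair $r\ge2$, $s\ge0$ with $r+s=k$ is needed in some problem, and the Abadie condition cannot be weakened. The proof rests on a theorem of the alternative. That theorem also shows that, outside a countable set of points, every Clarke subgradient of a locally Lipschitzian function on $\mathbb R^n$ is a convex combination of $n$ limiting subgradients.

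**Keywords** Limiting subdifferential · Constraint qualifications · Carathéodory number · Lipschitzian problems

## 1 Introduction

This paper is concerned with the program

$$(P)\qquad \min f(x)+\phi(x),\qquad \text{s.t. } g(x)\le0,\quad x\in C,$$

where $f:\mathbb R^n\to\mathbb R$ and $g=(g_1,\dots,g_m):\mathbb R^n\to\mathbb R^m$ are differentiable, $C$ is convex, and $\phi$ is Lipschitzian on a neighborhood of a given feasible point $\bar x$. Let $S$ be the feasible set, $I$ the set of active indices at $\bar x$, and $N_C(\bar x)$ the normal cone to $C$. Put

$$M=\Big\{\sum_{i\in I}\lambda_i\nabla g_i(\bar x):\lambda_i\ge0\Big\}+N_C(\bar x),\qquad K=M^\circ,\qquad k=\dim K,$$

$$Z=\{x:\langle\nabla g_i(\bar x),x-\bar x\rangle\le0,\ i\in I\}.$$

The polar cone $K$ is the linearized cone of $(P)$. Three constraint qualifications will appear:

- **(CQ$_1$)** the generalized Kuhn–Tucker qualification: for each $x\in(\operatorname{ri}C)\cap Z$ there is a differentiable arc $\chi:[0,1]\to\{g\le0\}\cap\operatorname{aff}C$ with $\chi(0)=\bar x$ and $\chi'(0)=\delta(x-\bar x)$ for some $\delta>0$;
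- **(CQ$_2$)** the generalized Arrow–Hurwicz–Uzawa qualification: some $\hat x\in Z\cap\operatorname{aff}C$ satisfies $\langle\nabla g_i(\bar x),\hat x-\bar x\rangle<0$ for every active $g_i$ that is not concave;
- **(CQ$_3$)** the Abadie qualification [1]: $K\subseteq T_S(\bar x)$, where $T_S(\bar x)$ is the set of all $v$ such that $\bar x+t_jv_j\in S$ for some $t_j\downarrow0$ and $v_j\to v$.

Extending the work of Xu [2], Tong and Zheng [3] showed that if $(\operatorname{ri}C)\cap Z\ne\varnothing$ and (CQ$_1$) or (CQ$_2$) holds, then a local solution $\bar x$ satisfies

$$0\in\nabla f(\bar x)+\partial^\circ\phi(\bar x)+M,\tag{1}$$

where $\partial^\circ$ is Clarke's generalized gradient. Now $\partial^\circ\phi(\bar x)$ is the convex hull of the limiting subdifferential $\partial\phi(\bar x)$, so the subgradient in (1) is an average of several limiting subgradients. We ask how many are needed. Write $\operatorname{conv}_rD$ for the set of convex combinations of at most $r$ points of $D$, and consider the rules

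$$(R_r)\qquad 0\in\nabla f(\bar x)+\operatorname{conv}_r\partial\phi(\bar x)+M.$$

They range from the limiting rule $(R_1)$ to the Clarke rule $(R_{n+1})$. The hypotheses of [3] in fact give $(R_1)$, as we show in Sect. 4. The Abadie qualification does not.

**Example 1.1** Let $\sigma(t)=\log\log(e+1/t)$, $C=\mathbb R^2$, $f=0$, and

$$\phi(x)=x_1\cos\sigma(|x|)+x_2\sin\sigma(|x|),\qquad g(x)=-e^{-1/|x|^2}\phi(x),$$

with $\phi(0)=g(0)=0$. Then $S=\{\phi\ge0\}$, so $\bar x=0$ solves $(P)$. By Lemma 2.4 below, $\phi$ is Lipschitzian, $g$ is $C^\infty$, $M=\{0\}$, and $T_S(0)=\mathbb R^2$. Thus (CQ$_3$) holds. However, $\partial\phi(0)$ is the unit circle, so $(R_1)$ fails.

Under Abadie-type conditions, Ye [4] obtained multiplier rules with the Michel–Penot subdifferential. That set refines Clarke's in a different direction, and it is still convex. The rule $(R_1)$ is known under other hypotheses, such as error bounds or asymptotic regularity; see [5, 6]. The least number of limiting gradients whose convex hull contains zero was used by Lewis and Wylie [7] as a lower bound on bundle size.

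Suppose that (1) is written with $r$ limiting subgradients and $s$ constraint terms, ignoring terms orthogonal to $K$. Carathéodory's theorem allows $r+s\le k+1$, and we know of no better general bound in the literature. We prove that, if $M$ is closed and (CQ$_3$) holds at a local solution, then

$$\text{either }(R_1)\text{ holds,}\quad\text{or one can take } r+s\le k.$$

This is best possible. The first alternative must be kept, since linear programs already need $r=1$ and $s=k$.

Saving one point in Carathéodory's theorem usually requires connectedness, as in the Fenchel–Bunt theorem and its extension by Hanner and Rådström [8]. For everywhere differentiable functions, connectedness comes from Malý's Darboux property [9]; see also [10]. It is not available here, since $\partial\phi(x)$ can be the vertex set of any polytope. We show instead that $n+1$ limiting subgradients can be needed to represent zero only at a sharp local maximum. This yields

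$$\partial^\circ\phi(x)=\operatorname{conv}_n\partial\phi(x)\quad\text{for all but countably many }x$$

for every locally Lipschitzian $\phi$ on $\mathbb R^n$. The comparison of the two subdifferentials for $n=1$ goes back to Katriel [11] and to Borwein and Fitzpatrick [12]. For a minimum of finitely many smooth functions, the link between $n+1$ active gradients and local maxima is familiar from Morse theory [13]. The difficulty for a general Lipschitzian function is that its limiting subgradients come from different points and unrelated scales.

Section 2 contains four lemmas. In Sect. 3 we prove the theorem of the alternative (Theorem 3.1), the multiplier rule (Theorem 3.2), and its sharpness (Theorem 3.3). Section 4 treats open sets $C$, the qualifications (CQ$_1$) and (CQ$_2$), and the formula for Clarke's generalized gradient.

## 2 Preliminaries

Let $B$ be the closed unit ball, and let $\operatorname{cone}A$ be the set of finite nonnegative combinations of elements of $A$. We write $\hat\partial u$ for the Fréchet subdifferential and $\hat\partial^+u=-\hat\partial(-u)$ for the Fréchet superdifferential. The set $\partial u(x)$ consists of the limits of Fréchet subgradients at points tending to $x$.

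The following facts about an $L$-Lipschitzian function $u:\mathbb R^n\to\mathbb R$ can be found in [14, Chaps. 8–10].

**(F1)** The set $\partial u(x)$ is nonempty, compact and contained in $LB$, and $\partial u$ has closed graph. Each element of $\partial u(x)$ is a limit of proximal subgradients at points tending to $x$. For every $v$,

$$\limsup_{t\downarrow0}\frac{u(x+tv)-u(x)}t\le\max_{\xi\in\partial u(x)}\langle\xi,v\rangle .$$

**(F2)** If $P$ is the orthogonal projection onto a subspace $V$, then $\partial(u|_V)(0)\subseteq P\,\partial u(0)$.

**(F3)** For $\mu>0$, the Moreau envelope

$$e_\mu u(x)=\min_y\Big\{u(y)+\frac{|x-y|^2}{2\mu}\Big\}$$

is $L$-Lipschitzian, satisfies $u-\mu L^2/2\le e_\mu u\le u$, and $e_\mu u-|\cdot|^2/(2\mu)$ is concave. The minimizers $y$ form a nonempty compact set, and each satisfies $(x-y)/\mu\in\hat\partial u(y)$. The set $\hat\partial^+e_\mu u(x)$ is the convex hull of these vectors $(x-y)/\mu$ [14, Example 10.32].

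**Lemma 2.1** *Let $E\subset\mathbb R^n$ and $\rho>0$ satisfy $(\operatorname{conv}_nE)\cap\rho B=\varnothing$. If $Y\subseteq E$ is compact, then $\operatorname{conv}Y$ either contains $\rho B$ or is disjoint from it.*

*Proof* A boundary point of $\operatorname{conv}Y$ lies in a supporting hyperplane $H$, and hence in $\operatorname{conv}(Y\cap H)$. By Carathéodory's theorem in $H$, it belongs to $\operatorname{conv}_nY$. So the connected set $\rho B$ does not meet the boundary of $\operatorname{conv}Y$. □

For the next two lemmas, fix positive numbers $L,\rho,\mu$ and an open set $U$. Let $\mathcal F$ be the class of $L$-Lipschitzian functions $F:\mathbb R^n\to\mathbb R$ such that

- $F-|\cdot|^2/(2\mu)$ is concave;
- for each $x\in U$, the set $\hat\partial^+F(x)$ either contains $\rho B$ or is disjoint from it.

We call $x\in U$ a *peak* of $F$ if $\hat\partial^+F(x)\supseteq\rho B$. Every local maximizer in $U$ is a peak, because its superdifferential contains $0$. The existence of a peak implies $\rho\le L$.

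By concavity, every $p\in\hat\partial^+F(x)$ satisfies

$$F(z)\le F(x)+\langle p,z-x\rangle+\frac{|z-x|^2}{2\mu}\quad\text{for all }z.$$

At a peak $x$ we may take $p=-\rho(z-x)/|z-x|$, which gives

$$F(z)\le F(x)-\frac\rho2|z-x|\quad\text{whenever }|z-x|\le\rho\mu.\tag{2}$$

The point of the next two lemmas is that their estimates do not depend on $\mu$.

**Lemma 2.2** *Let $F_\theta\in\mathcal F$, $\theta\in[0,1]$, satisfy $\sup|F_\theta-F_{\theta'}|\le\kappa|\theta-\theta'|$. If $0$ is a peak of $F_1$ and $(4\kappa/\rho)B\subset U$, then $F_0$ has a peak in $(4\kappa/\rho)B$.*

*Proof* Choose a positive integer $N$ with $4\kappa/(\rho N)<\rho\mu$. Suppose that $x$ is a peak of $F_\theta$ and that $\theta'=\theta-1/N\ge0$. Let $x'$ maximize $F_{\theta'}$ over $x+\rho\mu B$. By (2),

$$\frac\rho2|x'-x|\le F_\theta(x)-F_\theta(x')\le F_{\theta'}(x)-F_{\theta'}(x')+\frac{2\kappa}N\le\frac{2\kappa}N .$$

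Hence $|x'-x|\le4\kappa/(\rho N)<\rho\mu$. Thus $x'$ is a local maximizer of $F_{\theta'}$, and it is a peak provided that it lies in $U$. Start from $\theta=1$, $x=0$, and apply this step $N$ times. All the points obtained lie in $(4\kappa/\rho)B\subset U$. □

**Lemma 2.3** *Let $\bar z$ be a peak of $F\in\mathcal F$, and let $\delta>0$ be such that $Q=\bar z+(2L\delta/\rho)B\subset U$. Then*

$$F(y)\le F(\bar z)-\frac\rho2|y-\bar z|\quad\text{for all }y\in\bar z+\delta B.$$

*Proof* Put $\tau=\rho\mu/(2L)\le\mu/2$. The function $z\mapsto F(z)-|z-y|^2/(2\tau)$ is strongly concave. It has a unique maximizer $G(y)$, which depends continuously on $y$ and is characterized by

$$z=G(y)\iff (z-y)/\tau\in\hat\partial^+F(z).\tag{3}$$

In particular, $|G(y)-y|\le L\tau\le\rho\mu$. The map $G$ has three further properties.

(i) If $x$ is a peak, then $G(y)=x$ for all $y\in x+\rho\tau B$.

(ii) If $G(y)\in U$ is not a peak, then $|G(y)-y|>\rho\tau$.

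(iii) If $G(y)\in U$, then $F(G(y))-F(y)\ge\frac\rho2|G(y)-y|$.

Properties (i) and (ii) follow from (3). If $G(y)$ is a peak, (iii) follows from (2). Otherwise it follows from (ii) and the inequality $F(G(y))-F(y)\ge|G(y)-y|^2/(2\tau)$.

Let $W$ be the set of $y\in\bar z+\delta B$ such that, for some $N\ge1$, the iterates $G(y),\dots,G^N(y)$ lie in $U$ and $G^N(y)=\bar z$. By (i) and the continuity of $G$, the set $W$ contains $\bar z$ and is relatively open in $\bar z+\delta B$.

Take $y\in W$ and the least such $N$. Summing (iii) gives

$$\frac\rho2\sum_{j=1}^N|G^j(y)-G^{j-1}(y)|\le F(\bar z)-F(y)\le L\delta.\tag{4}$$

So all the iterates lie in $Q$. Peaks are fixed by $G$, so by the minimality of $N$ none of $G(y),\dots,G^{N-1}(y)$ is a peak. Then (ii) and (4) give $(N-1)\rho\tau\le2L\delta/\rho$. Thus $N$ is bounded by an integer $N_0$ independent of $y$, and

$$W=\{y\in\bar z+\delta B:\ G^j(y)\in Q\ \ (1\le j\le N_0),\ \ G^{N_0}(y)=\bar z\}.$$

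This set is closed. By connectedness, $W=\bar z+\delta B$. The first inequality in (4) and the triangle inequality now give the conclusion. □

The last lemma supplies the examples. As before, $\sigma(t)=\log\log(e+1/t)$.

**Lemma 2.4** *Let $\gamma:\mathbb R\to\mathbb R^n$ be a periodic $C^\infty$ map with image $\Gamma$. Define*

$$\phi(x)=\langle\gamma(\sigma(|x|)),x\rangle,\qquad g(x)=-e^{-1/|x|^2}\phi(x),\qquad\phi(0)=g(0)=0.$$

*Then:*

1. *for all $v\ne0$ and $p\in\Gamma$ there are $t_j\downarrow0$ with $\phi(t_jv)=t_j\langle p,v\rangle$;*
2. *$\phi$ is Lipschitzian and $\partial\phi(0)=\Gamma$;*
3. *$g$ is $C^\infty$ and $\nabla g(0)=0$.*

*Proof* Part 1 holds because $\sigma$ is continuous and $\sigma(t)\to\infty$ as $t\downarrow0$. For $t=|x|>0$,

$$|\nabla\phi(x)-\gamma(\sigma(t))|\le\|\gamma'\|_\infty\,t|\sigma'(t)|=\frac{\|\gamma'\|_\infty}{(1+et)\log(e+1/t)}.$$

The right side is bounded and tends to $0$ with $t$. So $\phi$ is Lipschitzian, and the cluster values of $\nabla\phi$ at $0$ form the set $\Gamma$. By part 1, any $\xi\in\hat\partial\phi(0)$ satisfies $\langle\xi,v\rangle\le\langle p,v\rangle$ for all $v$ and all $p\in\Gamma$, and hence lies in $\Gamma$. This proves part 2. Each derivative of $\phi$ grows at most like a power of $1/|x|$ near $0$, which gives part 3. □

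## 3 Main results

We begin with the theorem of the alternative.

**Theorem 3.1** *Let $\psi_1,\dots,\psi_q$ be Lipschitzian near $0\in\mathbb R^n$, with $\psi_i(0)=0$, and put $D=\bigcup_i\partial\psi_i(0)$. If $0\in\operatorname{conv}D$, then at least one of the following holds:*

1. *$0\in\operatorname{conv}_nD$;*
2. *there is $c>0$ such that $\min_i\psi_i(x)\le-c|x|$ for all $x$ near $0$.*

*Proof* Suppose that $0\notin\operatorname{conv}_nD$. We shall translate copies of the functions so that subgradients from different points meet at one point and create a peak. We then follow this peak while the translations are undone.

*Step 1: constants.* After changing the functions outside a neighborhood of $0$, we may assume that they are $L$-Lipschitzian on $\mathbb R^n$. Since $\operatorname{conv}_nD$ is compact, there is $\rho>0$ with $\operatorname{dist}(0,\operatorname{conv}_nD)>2\rho$. The set $E=D+\rho B$ then satisfies the hypothesis of Lemma 2.1. By (F1) there is $R>0$ such that

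$$\partial\psi_i(y)\subseteq E\quad\text{for }|y|\le3R,\quad i=1,\dots,q.\tag{5}$$

Put $U=\{x:|x|<R\}$ and $\delta=\rho R/(4L)$. Choose finitely many pairs $(i_j,\xi_j)$ with $\xi_j\in\partial\psi_{i_j}(0)$ and $0\in\operatorname{conv}\{\xi_j\}$. Adding pairs if necessary, we may assume that every index $1,\dots,q$ occurs among the $i_j$.

*Step 2: the deformation.* Fix $\varepsilon\in(0,R)$ with $12L\varepsilon/\rho<R/2$. By (F1), choose points $y_j$ with $|y_j|<\varepsilon$, and proximal subgradients $p_j$ of $\psi_{i_j}$ at $y_j$ with $|p_j-\xi_j|\le\rho$. Then

$$\operatorname{conv}\{p_j\}\cap\rho B\ne\varnothing.\tag{6}$$

The functions are globally Lipschitzian, so for all small $\mu>0$ the proximal inequalities hold globally:

$$\psi_{i_j}(y)\ge\psi_{i_j}(y_j)+\langle p_j,y-y_j\rangle-\frac{|y-y_j|^2}{2\mu}\quad\text{for all }y\in\mathbb R^n.\tag{7}$$

Fix such a $\mu$, so small that $\mu L\le\varepsilon$ and the points $x_j=y_j+\mu p_j$ satisfy $|x_j|\le\varepsilon$. Inequality (7) says that $y_j$ attains the minimum defining $e_\mu\psi_{i_j}(x_j)$. Hence, by (F3),

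$$p_j\in\hat\partial^+e_\mu\psi_{i_j}(x_j).\tag{8}$$

Put $c_j=e_\mu\psi_{i_j}(x_j)$, so that $|c_j|\le L\varepsilon+\mu L^2/2\le2L\varepsilon$. For $\theta\in[0,1]$ define

$$u_\theta(y)=\min_j\{\psi_{i_j}(y+\theta x_j)-\theta c_j\},$$

$$F_\theta(x)=e_\mu u_\theta(x)=\min_j\{e_\mu\psi_{i_j}(x+\theta x_j)-\theta c_j\}.\tag{9}$$

These functions are $L$-Lipschitzian, and $\sup|F_\theta-F_{\theta'}|\le3L\varepsilon|\theta-\theta'|$.

We check that $F_\theta\in\mathcal F$. Let $x\in U$, and let $y$ attain the minimum defining $e_\mu u_\theta(x)$. Then $(x-y)/\mu\in\hat\partial u_\theta(y)$, so $|x-y|\le\mu L\le\varepsilon$. A Fréchet subgradient of a finite minimum is a Fréchet subgradient of each function attaining that minimum. Therefore, for some $j$,

$$(x-y)/\mu\in\hat\partial\psi_{i_j}(y+\theta x_j),\qquad|y+\theta x_j|\le R+2\varepsilon\le3R.$$

By (5) and (F3), $\hat\partial^+F_\theta(x)$ is the convex hull of a compact subset of $E$. Lemma 2.1 gives $F_\theta\in\mathcal F$.

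*Step 3: following the peak.* For $\theta=1$ and $x=0$, every term of the minimum in (9) is zero. By (8), every $p_j$ therefore belongs to the convex set $\hat\partial^+F_1(0)$. By (6) this set meets $\rho B$, so $0$ is a peak of $F_1$.

By Lemma 2.2, $F_0$ has a peak $\bar z$ with $|\bar z|\le12L\varepsilon/\rho<R/2$. Since $2L\delta/\rho=R/2$, Lemma 2.3 applies and gives

$$F_0(x)\le F_0(\bar z)-\frac\rho2|x-\bar z|\quad\text{for }|x-\bar z|\le\delta.$$

Here $u_0=\min_i\psi_i$ and $|F_0-u_0|\le L\varepsilon/2$, while $\rho$ and $\delta$ do not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$, we obtain $\min_i\psi_i(x)\le-\frac\rho2|x|$ for $|x|<\delta$. □

We return to problem $(P)$. Let $V=\operatorname{span}K$. We shall assume that $M$ is closed, so that $M=K^\circ$ and $V^\perp=M\cap(-M)$. This holds under the hypothesis $(\operatorname{ri}C)\cap Z\neq\varnothing$ of [3]. Indeed, $Z$ is polyhedral, so that hypothesis and [15, Theorem 23.8] give

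$$M=N_Z(\bar x)+N_C(\bar x)=N_{C\cap Z}(\bar x).\tag{10}$$

Fix any set $A$ with $\operatorname{cone}A=M$. The *standard choice* is

$$A=\{\nabla g_i(\bar x):i\in I\}\cup N_C(\bar x).$$

**Definition 3.1** Let $r\ge1$ and $s\ge0$. The point $\bar x$ is a *Kuhn–Tucker point of type $(r,s)$* if

$$\nabla f(\bar x)+\sum_{j=1}^r\alpha_j\xi_j+\sum_{l=1}^s\beta_la_l+w=0\tag{11}$$

for some $\xi_j\in\partial\phi(\bar x)$, $a_l\in A$, $w\in V^\perp$, and $\alpha_j,\beta_l\ge0$ with $\sum_j\alpha_j=1$.

The term $w$ collects the constraints that act as equalities to first order. It vanishes when $K$ has interior points.

**Theorem 3.2** *Let $\bar x$ be a local solution of $(P)$. Suppose that $M$ is closed and that* (CQ$_3$) *holds. Then at least one of the following is true:*

1. *$0\in\nabla f(\bar x)+\partial\phi(\bar x)+M$;*
2. *$\bar x$ is a Kuhn–Tucker point of type $(r,s)$ with $r\ge2$ and $r+s\le k$, and the vector $w$ in (11) is a nonnegative combination of at most $n-k$ elements of $A$.*

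*In particular, $(R_r)$ holds with $r=\max\{k,1\}$.*

*Proof* Suppose that alternative 1 fails. Then $M\ne\mathbb R^n$, so $k\ge1$. Let $P$ be the orthogonal projection onto $V$. Since $V^\perp\subseteq M$, the polar of $K$ within $V$ is

$$M_V=M\cap V=PM=\operatorname{cone}(PA).$$

For $x\in V$ near $0$, put

$$\psi(x)=\langle\nabla f(\bar x),x\rangle+\phi(\bar x+x)-\phi(\bar x),$$

and let $D=\partial\psi(0)$, computed in $V$. By (F2),

$$D\subseteq P\big(\nabla f(\bar x)+\partial\phi(\bar x)\big).\tag{12}$$

As alternative 1 fails, (12) gives $D\cap(-M_V)=\varnothing$.

Let $v\in K$. By (CQ$_3$) there are $t_j\downarrow0$ and $v_j\to v$ with $\bar x+t_jv_j\in S$. Local optimality, the differentiability of $f$ and the Lipschitz property of $\phi$ give $\psi(t_jv)\ge-o(t_j)$. Thus

$$\limsup_{t\downarrow0}\psi(tv)/t\ge0\quad\text{for all }v\in K.\tag{13}$$

It follows that $\operatorname{conv}D$ meets $-M_V$. Otherwise strict separation in $V$ would give $v\in K$ with $\max_{\xi\in D}\langle\xi,v\rangle<0$, contrary to (13) and (F1).

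The connected set $\operatorname{conv}D$ therefore meets both $-M_V$ and its complement in $V$. So there is a point $\eta$ on the boundary of $M_V$ in $V$ with $-\eta\in\operatorname{conv}D$. A hyperplane supporting the cone $M_V$ at $\eta$ gives

$$v\in K\setminus\{0\},\qquad\langle\eta,v\rangle=0.$$

By Carathéodory's theorem for cones, $\eta$ is a combination, with positive coefficients, of linearly independent vectors $b_1,\dots,b_q\in PA$. We take $q=0$ if $\eta=0$. Each $\langle b_l,v\rangle$ is nonpositive and $\langle\eta,v\rangle=0$, so

$$\langle b_l,v\rangle=0,\qquad l=1,\dots,q.\tag{14}$$

Apply Theorem 3.1, in the $k$-dimensional space $V$, to the functions

$$\psi,\ \langle b_1,\cdot\rangle,\ \dots,\ \langle b_q,\cdot\rangle.$$

The union of their subdifferentials at $0$ is $D'=D\cup\{b_1,\dots,b_q\}$, and $0\in\operatorname{conv}D'$ by the choice of $\eta$. By (13) and (14), the second alternative of Theorem 3.1 fails along the ray through $v$. Hence $0\in\operatorname{conv}_kD'$.

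Thus $0$ is a combination, with positive coefficients, of $r$ points of $D$ and $s$ of the vectors $b_l$, where $1\le r+s\le k$. Since the $b_l$ are linearly independent, $r\ge1$. Rescale so that the coefficients of the points of $D$ sum to one. By (12) and $b_l\in PA$, we obtain $\xi_j\in\partial\phi(\bar x)$ and $a_l\in A$ with

$$P\Big(\nabla f(\bar x)+\sum_{j=1}^r\alpha_j\xi_j+\sum_{l=1}^s\beta_la_l\Big)=0.$$

This is (11). The case $r=1$ would give alternative 1, so $r\ge2$.

Finally, $w\in V^\perp\subseteq M$ is a combination, with positive coefficients, of linearly independent elements of $A$. Each of them is nonpositive on $K$, while $w$ vanishes on $K$. So they all lie in $V^\perp$, and there are at most $n-k$ of them. □

**Remark** If $K$ is not a subspace, the bound $r\le k$ alone is elementary: move within $-M_V$ to a boundary point of $\operatorname{conv}D$ and apply Carathéodory's theorem there. Theorem 3.1 is what gives the joint bound $r+s\le k$, and the bound $r\le k$ when $K$ is a subspace.

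The next theorem shows that neither the bounds nor the constraint qualification can be improved. Its last part is a routine nonsmooth counterpart of the converse theorem of Gould and Tolle [16].

**Theorem 3.3**

1. *Let $K\subseteq\mathbb R^n$ be any closed convex cone of dimension $k\ge2$. There is a problem $(P)$, with $f,g$ of class $C^\infty$ and linearized cone $K$, whose unique global solution satisfies the hypotheses of Theorem 3.2 but not $(R_{k-1})$.*
2. *Let $r\ge2$ and $s\ge0$. There is a problem $(P)$, with $f,g$ of class $C^\infty$, $C=\mathbb R^n$ and $k=n=r+s$, whose unique global solution satisfies the hypotheses of Theorem 3.2 and, for the standard choice of $A$, is of type $(r',s')$ only if $r'\ge r$ and $s'\ge s$.*
3. *If* (CQ$_3$) *fails at $\bar x$, there is a convex Lipschitzian $\phi$ such that, with $f=0$, the point $\bar x$ is a local solution of $(P)$ and even (1) fails.*

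*Proof*

1. Let $V=\operatorname{span}K$ and take a unit vector $d\in\operatorname{ri}K$. Choose affinely independent points $p_1,\dots,p_k\in V\cap d^\perp$ with sum zero. Put
$$\Gamma=\bigcup_{i=1}^k[-d,p_i].$$
This set is the image of a periodic $C^\infty$ map, which runs through the segments and pauses at their ends. Let $\phi$ and $g$ be given by Lemma 2.4, and take $f(x)=|x|^2$ and $C=K$. Then $S=\{x\in K:\phi(x)\ge0\}$, so $\bar x=0$ is the unique global solution. Since $\nabla g(0)=0$, the cone $M=K^\circ$ is closed and the linearized cone is $K$.

   For $v\in K\setminus\{0\}$, some $i$ satisfies $\langle p_i,v\rangle\ge0$, because the $p_i$ sum to zero. Lemma 2.4 gives $t_j\downarrow0$ with $t_jv\in S$. Thus (CQ$_3$) holds.

   Suppose that $\xi\in\operatorname{conv}_{k-1}\Gamma$ and $-\xi\in K^\circ$. The function $\langle\xi,\cdot\rangle$ is nonnegative on $K$. It is nonpositive at $d\in\operatorname{ri}K$, by the definition of $\Gamma$. Hence it vanishes on $K$, and $\xi=0$ because $\xi\in V$. On $\Gamma$, the function $\langle\cdot,d\rangle$ is negative except at $p_1,\dots,p_k$. So $0$ is a convex combination of at most $k-1$ of the $p_i$. This is impossible, since all its barycentric coordinates equal $1/k$.

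2. Take $\phi$ and $g$ from part 1 for the cone $\mathbb R^r$ in $\mathbb R^r$. For $(y,z)\in\mathbb R^r\times\mathbb R^s$, consider
$$\min\ |y|^2+\sum_{l=1}^sz_l+\phi(y),\qquad\text{s.t. }g(y)\le0,\quad-z_l\le0\quad(l=1,\dots,s).$$
The origin is the unique global solution. The tangent cone and the linearized cone both equal $\mathbb R^r\times\mathbb R^s_+$, and $M$ is finitely generated. In (11) we have $w=0$. By part 1, the $y$-component of (11) requires at least $r$ subgradients. The $z$-component requires the gradients of all $s$ sign constraints.

3. Take a unit vector $v\in K\setminus T_S(\bar x)$. There is $\varepsilon>0$ such that, for all $x\in S\setminus\{\bar x\}$ near $\bar x$, the unit vector $h=(x-\bar x)/|x-\bar x|$ satisfies $|h-v|\ge\varepsilon$. Let $P_0$ be the orthogonal projection onto $v^\perp$. If $\langle h,v\rangle\ge0$, then $|h-v|^2\le2|P_0h|^2$. Consequently
$$\phi(x)=-\langle v,x-\bar x\rangle+\frac{\sqrt2}\varepsilon\,|P_0(x-\bar x)|$$
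is nonnegative on $S$ near $\bar x$, and $\bar x$ is a local solution. Every subgradient $\xi$ of this convex function at $\bar x$ satisfies $\langle\xi,v\rangle\le\phi(\bar x+v)=-1$. Every element of $M$ is nonpositive at $v$. Hence (1) fails. □

## 4 Special cases

Suppose first that $C$ is open. Then $N_C(\bar x)=\{0\}$, and $M$ is finitely generated and hence closed. At a local solution satisfying (CQ$_3$), Theorem 3.2 says that either $(R_1)$ holds, or (1) can be written so that

$$\#\{\text{limiting subgradients}\}+\#\{\text{positive multipliers}\}\le n .$$

In particular, if every multiplier vector for the Clarke rule (1) has at least $n-1$ positive components, then the limiting rule $(R_1)$ holds.

Next we consider (CQ$_1$) and (CQ$_2$). In Example 1.1, different directions are tangent to $S$ at different scales. When a few sequences of scales serve all directions, a standard blow-up argument gives a better bound.

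**Proposition 4.1** *Let $\bar x$ be a local solution of $(P)$ and let $M$ be closed. Suppose that there are $r$ sequences $t^i_j\downarrow0$, $i=1,\dots,r$, such that each $v\in K$ satisfies $\operatorname{dist}(\bar x+t_j^iv,S)=o(t^i_j)$ for at least one $i$. Then $(R_r)$ holds.*

*Proof* Put $\psi(x)=\langle\nabla f(\bar x),x\rangle+\phi(\bar x+x)-\phi(\bar x)$ for $x\in\mathbb R^n$ near $0$. Passing to subsequences, we may assume by the Arzelà–Ascoli theorem that $\psi(t^i_j\,\cdot)/t^i_j$ converges locally uniformly to a Lipschitzian function $\psi_i$. Subgradients of such a limit are limits of subgradients of the approximating functions at nearby points [14, Corollary 8.47]. Hence

$$\partial\psi_i(0)\subseteq\partial\psi(0)=\nabla f(\bar x)+\partial\phi(\bar x).$$

The argument for (13) gives $\max_i\psi_i\ge0$ on $K$, so $0$ minimizes $\max_i\psi_i$ over $K$. Fermat's rule [14, Theorem 8.15] and the maximum rule [17, Theorem 3.46] give $0\in\sum_i\alpha_i\partial\psi_i(0)+K^\circ$ for some $\alpha_i\ge0$ with sum one. This implies $(R_r)$. □

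**Corollary 4.2** *Let $\bar x$ be a local solution of $(P)$ with $(\operatorname{ri}C)\cap Z\ne\varnothing$. If* (CQ$_1$) *or* (CQ$_2$) *holds, then so does $(R_1)$.*

*Proof* Let $T'$ be the closed cone of all $v$ with $\operatorname{dist}(\bar x+tv,S)=o(t)$ as $t\downarrow0$. By Proposition 4.1 it suffices to prove $K\subseteq T'$. The set $(\operatorname{ri}C)\cap Z$ is dense in $C\cap Z$. So, by (10), the positive multiples of the vectors $x-\bar x$ with $x\in(\operatorname{ri}C)\cap Z$ are dense in $K$. Fix such an $x$.

Under (CQ$_1$), the points $y_t=\bar x+(\chi(t)-\bar x)/(\delta t)$ lie in $\operatorname{aff}C$ and tend to $x\in\operatorname{ri}C$. For small $t$ we therefore have $\chi(t)\in[\bar x,y_t]\subseteq C$. Thus $\chi(t)\in S$, and $x-\bar x\in T'$.

Under (CQ$_2$), put $v_\varepsilon=x-\bar x+\varepsilon(\hat x-\bar x)$. For small $\varepsilon>0$ we have $\bar x+v_\varepsilon\in C$. Then $\bar x+tv_\varepsilon\in S$ for small $t>0$. Indeed, the concave active constraints hold by the gradient inequality, the other active constraints have negative derivative along $v_\varepsilon$, and the inactive ones hold by continuity. So $v_\varepsilon\in T'$, and letting $\varepsilon\downarrow0$ gives $x-\bar x\in T'$. □

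Thus Clarke's generalized gradient can be replaced by the limiting subdifferential in [3, Theorem 3.1].

Finally, Theorem 3.1 for a single function describes the generalized gradient itself.

**Corollary 4.3** *Let $\phi$ be locally Lipschitzian on an open subset of $\mathbb R^n$. At every point $x$ of this set,*

$$\partial^\circ\phi(x)=\operatorname{conv}_n\partial\phi(x)\ \cup\ \operatorname{int}\hat\partial^+\phi(x).\tag{15}$$

*Consequently $\partial^\circ\phi(x)=\operatorname{conv}_n\partial\phi(x)$ for all but countably many $x$.*

*Proof* The right side of (15) is contained in the left, since $\hat\partial^+\phi(x)\subseteq-\partial^\circ(-\phi)(x)=\partial^\circ\phi(x)$. Conversely, let $\zeta\in\partial^\circ\phi(x)\setminus\operatorname{conv}_n\partial\phi(x)$. Theorem 3.1, applied to $y\mapsto\phi(x+y)-\phi(x)-\langle\zeta,y\rangle$, gives $c>0$ with

$$\phi(x+y)\le\phi(x)+\langle\zeta,y\rangle-c|y|\quad\text{for all small }y.$$

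Hence $\zeta+cB\subseteq\hat\partial^+\phi(x)$, which proves (15).

If $\operatorname{int}\hat\partial^+\phi(x)$ is nonempty, it contains some $p\in\mathbb Q^n$, and $x$ is then a strict local maximizer of $\phi-\langle p,\cdot\rangle$. A function on an open subset of $\mathbb R^n$ has at most countably many strict local maximizers. This proves the last assertion. □

Both parts of (15) are needed. If $\phi$ is the minimum of $n+1$ linear functions with affinely independent gradients, then $\operatorname{conv}_n\partial\phi(0)$ is only the boundary of the simplex $\partial^\circ\phi(0)$. For $n\ge2$, the number $n$ in (15) cannot be lowered. The function of Theorem 3.3(1) with $K=\mathbb R^n$ has $0\in\partial^\circ\phi(0)\setminus\operatorname{conv}_{n-1}\partial\phi(0)$, while $\hat\partial^+\phi(0)=\varnothing$ by Lemma 2.4(1).
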